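\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathbb{O}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\alg}{\textsf{Bayes-on-Defeat}}

\title{\textbf{Every Fair Partially Observable Markov Game Can Be Learned from Replays, with Logarithmic Regret}}
\author{Claude}
\date{Autonomous unpublished manuscript}

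\begin{document}
\maketitle

\begin{abstract}
Learning a Partially Observable Markov Game (POMG) takes exponentially many episodes in the worst case, and the known polynomial guarantees rest on structural conditions such as weak revealing. We show that no such condition is needed to secure the value of a \emph{fair} game: a two-player zero-sum game that is symmetric, or whose seats are assigned by a coin toss. In the game-replay setting of Liu, Szepesv\'ari and Jin, one algorithm has regret $\cO(H^2(S^2A+SO)\log(HK))$ over $K$ episodes, in every fair POMG and against every opponent. Here $H$ is the horizon, and $S$, $A$, $O$ count states, joint actions and joint observations. The algorithm plays an equilibrium of its current belief and applies Bayes' rule only to its defeats. A lower bound matches this rate up to an absolute constant once $K$ is polynomially large. We also study weaker replays. If they show latent states and actions, and the sensors are independent, the optimal dependence on $K$ is $\widetilde\Theta(\sqrt K)$. If they show only actions, or only observations, learning takes exponentially many episodes. Finally, the same update rule finds an $\epsilon$-Nash equilibrium of any general-sum POMG from $\widetilde\cO(\poly(S,A,O,H)/\epsilon)$ episodes with an exploiter.
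\end{abstract}

\section{Introduction}

We study reinforcement learning against an adversary under partial observability. Each player receives a private stream of observations about a hidden state. The learner does not know the dynamics, while her opponent may know them exactly. Partially Observable Markov Games (POMGs) are the standard model, and Poker, StarCraft and Dota are the usual examples.

The problem is intractable even with one player, because a hidden state can implement a combination lock \citep{krishnamurthy2016}. Theory has therefore concentrated on games with informative observations. \citet{liu2022pomg} introduced \emph{weakly revealing} POMGs, whose joint emission matrices have $S$-th singular value at least $\alpha$. They also introduced the \emph{game-replay} setting, where the learner sees the opponent's observations and actions after each episode. Under both conditions they obtained regret $\widetilde\cO(\poly(S,A,O,H,\alpha^{-1})\sqrt K)$ against the maximin value. They further showed that exponential hardness returns if revealing the state takes two steps instead of one.

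These results suggest that informative observations are indispensable. But the games named above share another property, which the theory has not used: both sides play by the same rules, or the seats rotate. This leads to the question of this paper.

\begin{center}
\textbf{Can a learner hold her own in every fair POMG, whatever the observations reveal?}
\end{center}

The answer is yes. An opponent who profits from a secret must use it, the replay then exposes it, and in a fair game the learner can use it in turn. She does not need to discover secrets that he never uses.

Let $d=H(S^2A+SO)$, which bounds the number of parameters of the game. Our main result is that the minimax regret over \emph{all} fair POMGs is
\[
\Theta(Hd\log K)
\]
for polynomially large $K$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). There is no revealing parameter, gap or other instance-dependent quantity, and $\sqrt K$ is replaced by $\log K$. The lower bound holds even when replays show the latent states. So, in a fair game with replays, hiding the states costs at most a constant factor in the worst case.

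We then examine both hypotheses. With uneven seats, the opponent can force large regret only by playing badly himself (Theorem~\ref{thm:uneven}). Weaker replays lead to the rates in Table~\ref{tab}. The method also applies to general-sum games, where it reduces learning an equilibrium to demonstrating deviations (Theorem~\ref{thm:exploiter}).

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Games & Replay shows & Regret & Reference\\
\midrule
fixed seat, weakly revealing & observations and actions & $\widetilde\cO(\poly\cdot\sqrt K)$ & \citet{liu2022pomg}\\
fixed seat, two-step revealing & observations and actions & $\Omega(\min\{K,2^{\Omega(H)}\})$ & \citet{liu2022pomg}\\
\midrule
\textbf{all fair POMGs} & observations and actions & $\Theta(Hd\log K)$ & Theorems \ref{thm:main}, \ref{thm:lower}\\
fair, independent sensors & states and actions & $\widetilde\Theta(\sqrt K)$ in $K$ & Theorem \ref{thm:spectator}\\
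all fair POMGs & only observations or only actions & $\Omega(\min\{K,2^{\Omega(H)}\})$ & Theorem \ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{Regret against the value of the game.}\label{tab}
\end{table}

As in \citet{liu2022pomg}, the guarantees are statistical, and the algorithm is not computationally efficient in general. The benchmark is also theirs, namely the value of the game. Against a weak opponent the learner can secure this value without finding an equilibrium.

\subsection{Technical novelty}

\begin{itemize}
\item \emph{Fairness replaces exploration.} An average of fair games is fair. Hence every belief promises the true value, and optimism is unnecessary. Predictions only have to be accurate for the policies actually played, which requires no structural condition.
\item \emph{Discarding wins gives the fast rate.} Online density estimation bounds a sum of squared prediction errors, which leads to $\sqrt K$ regret. We apply Bayes' rule with probability equal to the loss. A short supermartingale argument then bounds the sum of the \emph{signed} errors themselves (Lemma~\ref{lem:key}).
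\item \emph{Every parameter can be made costly.} The lower bound builds $\Omega(d)$ separate bets into the transition or emission matrices. An audit with constant memory forces the learner to face all of them, although the state is too small to store an action or an observation.
\item \emph{Unfamiliar sensors are treated as perfect.} When the opponent's observations stay private, we replace each sensor by one that names the state with a probability that decays with the learner's own experience of that sensor.
\end{itemize}

\subsection{Related Works}

\paragraph{POMGs.} The closest work is \citet{liu2022pomg}. We use their setting, and their observation that the opponent's policy cancels from likelihood ratios. \citet{qiu2023} obtain $\sqrt K$ regret by posterior sampling under a bounded eluder-type coefficient, which covers weakly revealing and decodable POMGs. \citet{liuzhang2023} assume observability and information sharing, and \citet{arora2026} studies a different benchmark, policy regret. Bounds for extensive-form games \citep[e.g.,][]{kozuno2021} scale with the number of information sets, which for a POMG is exponential in $H$.

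\paragraph{Regret against the value.} In fully observable Markov games, see \citet{tian2021} and the $\sqrt K$ bound of \citet{liu2026}. Competing with the best policy in hindsight is exponentially hard \citep{liu2022adv}. For matrix games, \citet{maiti2023} and \citet{ito2026} give polylogarithmic bounds with game-dependent constants, for $2\times2$ games and for the pure maximin value respectively.

\paragraph{Symmetric games.} \citet{feldman2010} showed that imitating the opponent secures the value of a symmetric matrix game, and \citet{ablin2025} extended this to fully observable Markov games. The idea of exploiting symmetry is theirs. Their learners do not observe payoffs, and their bounds grow as $\sqrt K$.

\paragraph{Learning from demonstrations.} In single-agent problems, a teacher is known to remove the need for exploration \citep{abbeel2005,walsh2010,ross2012}. Here the opponent plays that role involuntarily. Updating only after failures goes back to mistake-driven learning \citep{littlestone1988}. For online density estimation in decision making, see \citet{foster2021}.

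\paragraph{Repeated games with incomplete information.} The opponent in our lower bound profits by releasing his knowledge slowly, an idea from \citet{zamir1972}. We bound his profit with the van Trees inequality \citep{gill1995}.

\section{Preliminary}

An episodic POMG with $n$ players has horizon $H$ and $S$ latent states. Player $i$ has action set $\cA_i$ and observation set $\cO_i$, and we put $A=\prod_i|\cA_i|$ and $O=\prod_i|\cO_i|$. An episode starts at $s_1\sim\mu_1$. At step $h$, a joint observation $\mathbf o_h\sim\O_h(\cdot\mid s_h)$ is drawn. Player $i$ sees only $o_{i,h}$, earns a known reward $r_{i,h}(o_{i,h})\in[0,1]$, and chooses $a_{i,h}$. If $h<H$, the next state is $s_{h+1}\sim\T_h(\cdot\mid s_h,\mathbf a_h)$.

The parameter $\theta=(\mu_1,\T,\O)$ ranges over a product of simplices $\Theta$, whose dimension is at most $d=H(S^2A+SO)$. The true parameter is $\theta^\star$.

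\paragraph{Policy, value function.} A deterministic policy maps a player's own history to an action. A policy is a distribution over deterministic policies. Under a joint policy $\pi$, a trajectory $\tau=(\mathbf o_1,\mathbf a_1,\dots,\mathbf o_H,\mathbf a_H)$ has probability
\begin{equation}\label{eq:factor}
\P^\pi_\theta(\tau)=\pi(\tau)L_\theta(\tau),\qquad
L_\theta(\tau)=\sum_{s_{1:H}}\mu_1(s_1)\prod_{h\le H}\O_h(\mathbf o_h\mid s_h)\prod_{h<H}\T_h(s_{h+1}\mid s_h,\mathbf a_h).
\end{equation}
Here $\pi(\tau)$ is the probability that $\pi$ answers these observations with these actions. It does not depend on $\theta$. Let $u_i(\tau)=\frac1H\sum_h r_{i,h}(o_{i,h})$ and $V_i^\pi(\theta)=H\,\E^\pi_\theta[u_i]$. We omit $\theta$ when it equals $\theta^\star$.

\paragraph{Beliefs.} A belief $w$ is a distribution on $\Theta$. We write $L_w$, $\E_w^\pi$ and $V_i^\pi(w)$ for the corresponding averages over $\theta\sim w$. The Bayes update of $w$ on $\tau$ is
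\[
w^{[\tau]}(\mathrm d\theta)=L_\theta(\tau)\,w(\mathrm d\theta)/L_w(\tau).
\]
It can be computed without knowing anyone's policy.

\subsection{Learning objectives}

A POMG is \emph{zero-sum} if $n=2$ and $r_{1,h}(o_1)+r_{2,h}(o_2)=1$ for every pair that can be emitted at step $h$. We then write $u=u_1$, $V=V_1$ and $v=\max_{\pi_1}\min_{\pi_2}V^{\pi_1\times\pi_2}$. Seat $1$ is worth $v$ and seat $2$ is worth $H-v$.

Fix a known $p\in[1/2,1]$. In episode $k$ the learner chooses policies $\pi_1^k,\pi_2^k$, one for each seat. The opponent then chooses $\nu_1^k,\nu_2^k$, knowing $\theta^\star$, the whole past and the learner's policies. With probability $p$ the learner takes seat $1$ and $\pi_1^k\times\nu_2^k$ is played. Otherwise $\nu_1^k\times\pi_2^k$ is played. Afterwards she may watch the \emph{replay} $\tau^k$.

\begin{definition}[Regret]
The regret is the learner's expected shortfall from the value of her seat:
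\[
\reg(K)=\sum_{k=1}^K\Big[p\big(v-V^{\pi_1^k\times\nu_2^k}\big)+(1-p)\big(V^{\nu_1^k\times\pi_2^k}-v\big)\Big].
\]
\end{definition}

For $p=1$, these are the two-player protocol and regret of \citet{liu2022pomg}.

\section{Fair Partially Observable Markov Games}

\begin{definition}[Fair game]
A zero-sum POMG is \emph{symmetric} if the players have the same action sets, observation sets and reward functions, and $L_{\theta^\star}(\tau)$ is unchanged when their coordinates in $\tau$ are swapped. A zero-sum POMG is \emph{fair} if it is symmetric or is played with $p=1/2$.
\end{definition}

In either case, the regret of an episode is $H/2$ minus the learner's expected reward.

The symmetric case reduces to $p=1/2$. Indeed, symmetry gives $V^{\pi\times\nu}=H-V^{\nu\times\pi}$. A learner confined to seat $1$ can toss a private coin. On heads she plays $\pi^k_1$. On tails she plays $\pi_2^k$ and swaps the coordinates of the replay. The data and the regret are then those of the protocol with $p=1/2$. We use this convention throughout.

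Fairness places no restriction on the dynamics. Every zero-sum POMG becomes fair when a coin assigns the seats, including combination locks and both hard instances of \citet{liu2022pomg}.

\section{Playing against Adversarial Opponents}

\subsection{Minimax regret in fair games}

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $w^1$ is the uniform distribution on $\Theta$
\FOR{$k=1,2,\dots$}
\STATE compute a saddle point $(\pi_1^k,\pi_2^k)$ of the zero-sum game $V^{\pi_1\times\pi_2}(w^k)$
\STATE play the policy for the assigned seat
\STATE set $\ell^k=\frac{1-p}{p}\,(1-u(\tau^k))$ in seat $1$, and $\ell^k=u(\tau^k)$ in seat $2$
\STATE with probability $\ell^k$, watch the replay and set $w^{k+1}=(w^k)^{[\tau^k]}$; otherwise set $w^{k+1}=w^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm description.} Algorithm~\ref{alg} repeats two steps.
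\begin{itemize}
\item \textbf{Equilibrium computation.} The learner solves the game whose payoffs are averaged over her belief. There are finitely many deterministic policies, so a saddle point exists.
\item \textbf{Selective update.} She applies Bayes' rule with probability $\ell^k$, which she can compute from her own rewards. For $p=1/2$ this is her normalized loss.
\end{itemize}
The belief is deliberately biased toward models that explain her defeats. The analysis only uses that $u$ is a known function with values in $[0,1]$. In particular $u$ can indicate a win, in which case she watches the games she loses and no others.

\paragraph{Theoretical guarantees.} For $K\ge1$ and $\delta\in(0,1]$, put
\[
\beta=d\log(4HK)+1+\log(1/\delta).
\]

\begin{theorem}[Regret of \alg]\label{thm:main}
In every fair POMG and against every opponent, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
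\[
\reg(k)\le H\beta\qquad\text{for all }k\le K.
\]
Moreover, $\E[\reg(K)]\le H(d\log(4HK)+1)$.
\end{theorem}

The algorithm does not use $K$ or $\delta$. It need not know $S$ either: giving prior weight $2^{-S}$ to the models with $S$ states adds $S\log2$ to $\beta$. The next theorem shows that the dependence on each of $S,A,O,H,K$ is optimal.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let each player have at least two actions and two observations, with equal numbers for the two players. Let $S\ge C$, $H\ge C\log(SAO)$ and $K\ge(HSAO)^C$. For every learner there are a symmetric POMG of this size and an opponent such that
\[
\E[\reg(K)]\ge c\,H^2(S^2A+SO)\log K.
\]
This holds even if every episode is replayed together with its latent states.
\end{theorem}

\paragraph{Other model classes.} The tabular structure enters the upper bound only through a volume computation. For any countable class of models that contains the truth, and any prior $w^1$, the same proof gives
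\begin{equation}\label{eq:countable}
\E[\reg(K)]\le H\log\frac1{w^1(\theta^\star)}\qquad\text{for every }K.
\end{equation}
Thus not knowing the rules of a fair game costs at most $H$ times their description length, however long play continues.

\paragraph{Computation.} Suppose replays include the latent states, and regard these as part of $\tau$. The sum in \eqref{eq:factor} disappears, the proof is unchanged, and $w^k$ is a product of Dirichlet distributions. An episode uses each transition or emission distribution at most once. So the averaged game is the POMG given by add-one counts over the watched episodes, and each episode requires solving one game of the original size. For an extensive-form game with perfect recall, a known tree and unknown chance probabilities, this takes polynomial time \citep{koller1996}.

\subsection{Uneven seats}

When $p>1/2$, the values of the two seats no longer cancel. Define the opponent's own shortfall in seat $1$ by
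\[
\mathrm{Short}(K)=\sum_{k=1}^K\big(v-V^{\nu_1^k\times\pi_2^k}\big).
\]

\begin{theorem}\label{thm:uneven}
Let $p\in[1/2,1)$. In every zero-sum POMG and against every opponent, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
\reg(k)\le\frac{p}{1-p}\,H\beta+(2p-1)\,\mathrm{Short}(k)\qquad\text{for all }k\le K.
\]
\end{theorem}

Hence any fixed rate of seat changes gives logarithmic regret against an opponent who secures the value in seat $1$. Theorem~\ref{thm:hard}(b) below shows that the second term is necessary, with the coefficient $2p-1$.

\section{What a Replay Must Show}

\subsection{Statistical hardness for partial replays}

Fairness alone does not make a POMG learnable.

\begin{theorem}\label{thm:hard}
Let $H$ be even and $K\le2^{H/4-1}$. In each case below, for every learner there are an opponent and a zero-sum POMG, with four states and binary actions and observations, for which the stated bound holds.
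\begin{itemize}
\item[(a)] Let $p=1/2$. If replays omit the opponent's observations, or omit his actions, or are given only for the games the learner wins, then $\E[\reg(K)]\ge HK/16$.
\item[(b)] Let $p\ge1/2$, with full replays. Then $\mathrm{Short}(K)=HK/4$ and $\E[\reg(K)]\ge(2p-1)\,\mathrm{Short}(K)-H/4$.
\end{itemize}
\end{theorem}

\subsection{Positive results for spectator replays}

A \emph{spectator replay} shows the latent states and joint actions, but never the opponent's observations. With a fixed seat this feedback is insufficient: in the first hard instance of \citet{liu2022pomg}, the learner sees the state and still cannot find out what the opponent sees. In a fair game she gets to use his sensor herself. We say that the sensors are \emph{independent} if $o_{1,h}$ and $o_{2,h}$ are independent given $s_h$.

\begin{theorem}\label{thm:spectator}
With spectator replays, there is an algorithm that has
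\[
\E[\reg(K)]\le\poly(S,A,O,H)\sqrt{K\log(2K)}
\]
in every fair POMG with independent sensors and against every opponent. Conversely, every learner has expected regret $\Omega(\sqrt K)$ in some such game of constant size.
\end{theorem}

\section{Learning Equilibria with Exploiters}

We now consider arbitrary $n$-player general-sum POMGs. Combination locks prevent self-play from finding their equilibria efficiently. We show that the whole difficulty lies in finding profitable deviations.

In round $k$ the learner announces a product policy $\pi^k$. An \emph{exploiter} names a player $i_k$ and privately chooses a deviation for that player, giving a joint policy $\tilde\pi^k$. The learner may watch one episode of $\pi^k$ or of $\tilde\pi^k$.

\paragraph{Algorithm description.} Start from the uniform belief, and let $\pi^k$ be a Nash equilibrium of the game with payoffs $V_i^\pi(w^k)$. Toss a fair coin. On heads, run $\pi^k$ and apply Bayes' rule with probability $1-u_{i_k}(\tau^k)$. On tails, run $\tilde\pi^k$ and apply Bayes' rule with probability $u_{i_k}(\tau^k)$.

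\begin{theorem}\label{thm:exploiter}
In every POMG and for every exploiter, with probability at least $1-\delta$,
\[
\sum_{k=1}^K\big(V_{i_k}^{\tilde\pi^k}-V_{i_k}^{\pi^k}\big)\le2H\beta.
\]
The same bound holds in expectation with $\delta=1$.
\end{theorem}

Suppose the exploiter always finds a deviation within $\epsilon$ of the most profitable one. Then after $K=\widetilde\cO(Hd/\epsilon)$ episodes, a uniformly chosen $\pi^k$ has expected Nash gap at most $2\epsilon$. Exploiters are used in practice \citep{vinyals2019} and were analyzed under a Bellman-eluder condition by \citet{jin2022}. The double oracle method, which also queries best responses, can need exponentially many of them in POMGs \citep{zhang2024}.

\begin{thebibliography}{99}\small

\bibitem[Abbeel and Ng(2005)]{abbeel2005}
P.~Abbeel and A.~Y. Ng. Exploration and apprenticeship learning in reinforcement learning. \emph{ICML}, 2005.

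\bibitem[Ablin and Cohen(2025)]{ablin2025}
D.~Ablin and A.~Cohen. Playing Markov games without observing payoffs. arXiv preprint, 2025.

\bibitem[Arora(2026)]{arora2026}
R.~Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.

\bibitem[Blackwell(1953)]{blackwell1953}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 1953.

\bibitem[Feldman et~al.(2010)]{feldman2010}
M.~Feldman, A.~Kalai, and M.~Tennenholtz. Playing games without observing payoffs. \emph{Innovations in Computer Science}, 2010.

\bibitem[Foster et~al.(2021)]{foster2021}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.

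\bibitem[Ito et~al.(2026)]{ito2026}
S.~Ito, H.~Luo, A.~Maiti, T.~Tsuchiya, and Y.~Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.

\bibitem[Jin et~al.(2022)]{jin2022}
C.~Jin, Q.~Liu, and T.~Yu. The power of exploiter: provable multi-agent RL in large state spaces. \emph{ICML}, 2022.

\bibitem[Koller et~al.(1996)]{koller1996}
D.~Koller, N.~Megiddo, and B.~von Stengel. Efficient computation of equilibria for extensive two-person games. \emph{Games and Economic Behavior}, 1996.

\bibitem[Kozuno et~al.(2021)]{kozuno2021}
T.~Kozuno, P.~M\'enard, R.~Munos, and M.~Valko. Model-free learning for two-player zero-sum partially observable Markov games with perfect recall. arXiv:2106.06279, 2021.

\bibitem[Krishnamurthy et~al.(2016)]{krishnamurthy2016}
A.~Krishnamurthy, A.~Agarwal, and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.

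\bibitem[Littlestone(1988)]{littlestone1988}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.

\bibitem[Liu et~al.(2026)]{liu2026}
J.~Liu, H.~Luo, L.~J. Ratliff, and Z.~Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

\bibitem[Liu et~al.(2022a)]{liu2022pomg}
Q.~Liu, C.~Szepesv\'ari, and C.~Jin. Sample-efficient reinforcement learning of partially observable Markov games. \emph{NeurIPS}, 2022. arXiv:2206.01315.

\bibitem[Liu et~al.(2022b)]{liu2022adv}
Q.~Liu, Y.~Wang, and C.~Jin. Learning Markov games with adversarial opponents: efficient algorithms and fundamental limits. \emph{ICML}, 2022.

\bibitem[Liu and Zhang(2023)]{liuzhang2023}
X.~Liu and K.~Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

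\bibitem[Maiti et~al.(2023)]{maiti2023}
A.~Maiti, K.~Jamieson, and L.~J. Ratliff. Logarithmic regret for matrix games against an adversary with noisy bandit feedback. arXiv preprint, 2023.

\bibitem[Qiu et~al.(2023)]{qiu2023}
S.~Qiu, Z.~Dai, H.~Zhong, Z.~Wang, Z.~Yang, and T.~Zhang. Posterior sampling for competitive RL: function approximation and partial observation. \emph{NeurIPS}, 2023.

\bibitem[Ross and Bagnell(2012)]{ross2012}
S.~Ross and J.~A. Bagnell. Agnostic system identification for model-based reinforcement learning. \emph{ICML}, 2012.

\bibitem[Tian et~al.(2021)]{tian2021}
Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown Markov games. \emph{ICML}, 2021.

\bibitem[Vinyals et~al.(2019)]{vinyals2019}
O.~Vinyals et~al. Grandmaster level in StarCraft II using multi-agent reinforcement learning. \emph{Nature}, 2019.

\bibitem[Walsh et~al.(2010)]{walsh2010}
T.~J. Walsh, K.~Subramanian, M.~L. Littman, and C.~Diuk. Generalizing apprenticeship learning across hypothesis classes. \emph{ICML}, 2010.

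\bibitem[Zamir(1972)]{zamir1972}
S.~Zamir. On the relation between finitely and infinitely repeated games with incomplete information. \emph{International Journal of Game Theory}, 1972.

\bibitem[Zhang and Sandholm(2024)]{zhang2024}
B.~H. Zhang and T.~Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. \emph{IJCAI}, 2024.

\end{thebibliography}

\appendix

\section{Proofs of the Logarithmic Upper Bounds}

The proofs have three steps. We first bound the signed prediction errors of selective updating. We then find a set of models, of large prior mass, that nearly dominate the truth. Finally we apply the equilibrium property of the chosen policies.

\subsection{Step 1: selective updating}

An \emph{experiment} is a pair $(\rho,\ell)$, where $\rho$ is a joint policy and $\ell$ maps trajectories to $[0,1]$. Consider any process of the following form. In round $k$, an experiment $(\rho^k,\ell^k)$ is drawn from a distribution determined by the past $\cF_{k-1}$. Then $\tau^k\sim\P_{\theta^\star}^{\rho^k}$ is drawn, and the belief is updated on $\tau^k$ with probability $\ell^k(\tau^k)$. In our applications, $\cF_{k-1}$ includes all policies chosen for round $k$, but not the coin of that round. Define
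\[
\Delta_k=\E\Big[\E^{\rho^k}_{\theta^\star}[\ell^k]-\E^{\rho^k}_{w^k}[\ell^k]\ \Big|\ \cF_{k-1}\Big].
\]

\begin{lemma}\label{lem:key}
Let $\eta\ge0$, and let $B$ be a set of models with $w^1(B)>0$ such that $L_{\theta^\star}(\tau)\le(1+\eta)L_\theta(\tau)$ for all $\theta\in B$ and all $\tau$. With probability at least $1-\delta$,
\[
\sum_{t=1}^k\Delta_t\le\log\frac1{w^1(B)}+\eta k+\log\frac1\delta\qquad\text{for all }k.
\]
For each $k$, the same bound holds in expectation without the last term.
\end{lemma}

\begin{proof}
Let $W_k=w^k(B)$. An update on $\tau$ gives
\[
W_{k+1}=\frac{\int_BL_\theta(\tau)\,w^k(\mathrm d\theta)}{L_{w^k}(\tau)}\ge W_k\,\frac{L_{\theta^\star}(\tau)}{(1+\eta)L_{w^k}(\tau)}.
\]
Since $L_{\theta^\star}(\tau^k)>0$ almost surely, induction shows that the updates are well defined and $W_k>0$. Condition on $\cF_{k-1}$ and on the experiment $(\rho,\ell)$. By \eqref{eq:factor},
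\begin{align*}
\E\Big[\frac{W_k}{W_{k+1}}\Big]
&\le\sum_{\tau:\,L_{\theta^\star}(\tau)>0}\rho(\tau)L_{\theta^\star}(\tau)\Big(1-\ell(\tau)+\ell(\tau)\frac{(1+\eta)L_{w^k}(\tau)}{L_{\theta^\star}(\tau)}\Big)\\
&\le1-\E^\rho_{\theta^\star}[\ell]+(1+\eta)\,\E^\rho_{w^k}[\ell].
\end{align*}
Averaging over the experiment and using $\ell\le1$, we get
\[
\E[W_k/W_{k+1}\mid\cF_{k-1}]\le1-\Delta_k+\eta\le e^{\eta-\Delta_k}.
\]
So $M_k=W_{k+1}^{-1}\exp\big(\sum_{t\le k}(\Delta_t-\eta)\big)$ is a nonnegative supermartingale with $M_0=1/w^1(B)$. As $W_{k+1}\le1$, we have $\sum_{t\le k}\Delta_t\le\log M_k+\eta k$. Ville's inequality, $\P(\sup_kM_k\ge M_0/\delta)\le\delta$, gives the first claim. Jensen's inequality, $\E\log M_k\le\log M_0$, gives the second.
\end{proof}

\subsection{Step 2: a dominating set of models}

Put $\zeta=1/(4HK)$. Let $B$ consist of the parameters in which every probability vector is entrywise at least $1-\zeta$ times the corresponding vector of $\theta^\star$.

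Within a simplex $\Sigma$ of dimension $j$ with true vector $q^\star$, this condition defines the set $(1-\zeta)q^\star+\zeta\Sigma$, whose relative volume is $\zeta^j$. Hence $w^1(B)\ge\zeta^d$. Each product in \eqref{eq:factor} has $2H$ factors, so for $\theta\in B$,
\[
L_\theta\ge(1-\zeta)^{2H}L_{\theta^\star}\ge\Big(1-\frac1{2K}\Big)L_{\theta^\star}\ge\frac{L_{\theta^\star}}{1+1/K}.
\]
Lemma~\ref{lem:key} with $\eta=1/K$ shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:sum}
\sum_{t=1}^k\Delta_t\le\beta\qquad\text{for all }k\le K.
\end{equation}
The bound also holds in expectation with $\delta=1$.

\subsection{Step 3: proofs of Theorems \ref{thm:main}, \ref{thm:uneven} and \ref{thm:exploiter}}

\paragraph{Adversarial opponents.} Algorithm~\ref{alg} runs the experiment $\big(\pi_1^k\times\nu_2^k,\frac{1-p}p(1-u)\big)$ with probability $p$, and $(\nu_1^k\times\pi_2^k,u)$ otherwise. Let
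\[
G_k(\cdot)=V^{\nu_1^k\times\pi_2^k}(\cdot)-V^{\pi_1^k\times\nu_2^k}(\cdot).
\]
The saddle point property gives $V^{\nu_1^k\times\pi_2^k}(w^k)\le V^{\pi_1^k\times\pi_2^k}(w^k)\le V^{\pi_1^k\times\nu_2^k}(w^k)$, so $G_k(w^k)\le0$. Therefore
\[
\Delta_k=\frac{1-p}H\big(G_k(\theta^\star)-G_k(w^k)\big)\ge\frac{1-p}H\,G_k(\theta^\star).
\]
The $k$-th term of the regret equals $p\,G_k(\theta^\star)+(2p-1)(v-V^{\nu_1^k\times\pi_2^k})$. Summing and using \eqref{eq:sum} proves Theorem~\ref{thm:uneven}. Setting $p=1/2$ proves Theorem~\ref{thm:main}. Taking $B=\{\theta^\star\}$ and $\eta=0$ in place of Step 2 proves \eqref{eq:countable}.

\paragraph{Exploiters.} The experiment is $(\pi^k,1-u_{i_k})$ or $(\tilde\pi^k,u_{i_k})$, with equal probabilities. Now let $G_k=V_{i_k}^{\tilde\pi^k}-V_{i_k}^{\pi^k}$. Since $\pi^k$ is a Nash equilibrium under $w^k$, we have $G_k(w^k)\le0$. Thus $\Delta_k\ge G_k(\theta^\star)/(2H)$, and \eqref{eq:sum} proves Theorem~\ref{thm:exploiter}. \qed

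\section{Proof of Theorem \ref{thm:lower}}

We build symmetric games in which the players bet on one of $D=\Omega(d)$ coins with unknown biases. The opponent's expected gain in an episode is proportional to the posterior variance of the chosen bias. That variance is $\Omega(D/k)$ in episode $k$, once $k$ is polynomially large.

\subsection{Step 1: auditing with constant memory}

For $x\in\{0,1\}^r$, let $\langle x\rangle=\sum_{j=1}^rx_j2^{j-r-1}$. A \emph{sketch} of $x$ is a $\Ber(\langle x\rangle)$ bit. If $x$ arrives bit by bit, one bit of memory suffices to produce a sketch: start from $0$, and overwrite the memory by each incoming bit with probability $1/2$.

Let $X,X'$ be sketches of $x$ and $Y,Y'$ sketches of $y$, all independent. The \emph{audit} $\xi=(X-Y)(X'-Y')$ lies in $\{-1,0,1\}$ and satisfies
\begin{equation}\label{eq:audit}
\E[\xi]=(\langle x\rangle-\langle y\rangle)^2 .
\end{equation}
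This is $0$ if $x=y$, and at least $4^{-r}$ otherwise.

\subsection{Step 2: the games}

Let $m=\lfloor\log_2(S/C_0)\rfloor$ for a large absolute constant $C_0$. To \emph{announce} a string means to emit it to both players, one bit per step. Unneeded actions duplicate needed ones, and unneeded observations are never emitted. A game has a set of \emph{cells}, and each cell $\kappa$ has a bias $\vartheta_\kappa$.

\paragraph{Opening.} A fair coin makes one player the \emph{bookmaker} (role $1$) and the other the \emph{bettor} (role $2$). Each observes her role. A uniform string $\sigma\in\{0,1\}^m$ is announced and stored in the state. Later, a public bell rings at a uniformly random step $t$ within a fixed window of $\lfloor H/4\rfloor$ steps. This needs no counter, because transitions may depend on the step. There are two versions of the middle part.

\paragraph{Transition version.} Let $r=\lfloor\log_2|\cA_1|\rfloor$. Before the window, independent uniform strings $x^1,x^2\in\{0,1\}^r$ are announced, and the state keeps two hidden sketches of each. At the bell, role $j$ plays an action $y^j\in\{0,1\}^r$. The transition then does three things:
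\begin{itemize}
\item it forms the audits $\xi^j$ of the pairs $(x^j,y^j)$;
\item it replaces $\sigma$ by a fresh uniform string $\sigma'\in\{0,1\}^m$;
\item it draws a hidden coin $Z\sim\Ber(\vartheta_\kappa)$, where $\kappa=(t,\sigma,y^1,y^2,\sigma')$.
\end{itemize}
After the window, $\sigma'$ is announced. The number of cells is $\lfloor H/4\rfloor4^m4^r=\Omega(HS^2A)$.

\paragraph{Emission version.} Let $r=\lfloor\log_2|\cO_1|\rfloor$. At the step after the bell, the two roles privately observe independent uniform strings $x^1,x^2\in\{0,1\}^r$. The state at that step records the roles, $\sigma$, and the fact that the bell has just rung. It also holds two hidden sketches of each $x^j$ and a hidden coin $Z\sim\Ber(\vartheta_\kappa)$, where $\kappa=(t,\sigma,x^1,x^2)$. These hidden bits are independent given $\kappa$.

This specifies the joint law of the new state and the observation, given the old state. The new state determines the old one, so the law factors into a transition followed by an emission.

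After the window, each role $j$ in turn spells out a string $y^j\in\{0,1\}^r$ with her actions. Its bits are announced, and the state forms the audit $\xi^j$ of $(x^j,y^j)$. The number of cells is $\lfloor H/4\rfloor2^m4^r=\Omega(HSO)$.

\paragraph{The bet.} In both versions, the bookmaker now picks $q\in\{0,1\}$, and simultaneously the bettor picks $b\in\{-1,1\}$. The bettor's \emph{score} is
\[
\tfrac12\,b\,(Z-q)+\tfrac14(\xi^1-\xi^2)\in[-1,1],
\]
and the bookmaker's score is its negative. A player with score $g$ is declared the winner with probability $(1+g)/2$. Then $Z$ is announced. In each of the last $\lfloor H/2\rfloor$ steps, the winner observes and earns $1$, and the loser observes and earns $0$. All earlier rewards are $1/2$.

\medskip
Outside the window, everything happens at fixed steps. The state therefore holds one $m$-bit string and a constant number of other bits, so $S$ states suffice when $C_0$ is large. The bet is over after $H/4+\cO(\log(SAO))\le H/2$ steps. The rules refer only to roles, so the game is symmetric. The regret of an episode is $\frac12\lfloor H/2\rfloor$ times the opponent's expected score.

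We use the version with more cells. Its number of cells $D$ satisfies $\Omega(d)\le D\le d$.

\subsection{Step 3: the opponent}

Let $\gamma=1/(8AO)$. Draw the biases independently from the density
\[
\lambda(x)=\gamma^{-1}\cos^2\!\Big(\frac{\pi(x-1/2)}{2\gamma}\Big),\qquad|x-1/2|\le\gamma .
\]
Its Fisher information is $\int\lambda'^2/\lambda=\pi^2/\gamma^2\le10/\gamma^2$.

We distinguish the \emph{actual} cell $\kappa$ from two others. The \emph{nominal} cell $\kappa^\circ$ is the cell written with $x^1,x^2$. It is uniform, and independent of the roles and of the past. The opponent's \emph{believed} cell $\hat\kappa$ is $\kappa^\circ$ in the transition version. In the emission version, it is $\kappa^\circ$ with the learner's $x^j$ replaced by her $y^j$.

A player \emph{complies} if her $y^j$ equals her $x^j$. If both comply, then $\kappa=\kappa^\circ=\hat\kappa$.

Let $\cG_k$ be the complete record of the episodes before $k$, including latent states and both players' random draws. Put $\bar\vartheta_\kappa=\E[\vartheta_\kappa\mid\cG_k]$. In episode $k$ the opponent complies, and bets as follows.
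\begin{itemize}
\item As bookmaker, he draws $q\sim\Ber(\bar\vartheta_{\hat\kappa})$.
\item As bettor, he privately draws $Z'\sim\Ber(\vartheta_{\hat\kappa})$, and then draws $b$ with mean $Z'-\bar\vartheta_{\hat\kappa}$.
\end{itemize}

The biases influence the record only through the coins $Z$ and $Z'$. So its likelihood is
\begin{equation}\label{eq:lik}
\prod_\kappa\vartheta_\kappa^{\,n_\kappa^1}(1-\vartheta_\kappa)^{n_\kappa^0}
\end{equation}
times a factor that does not depend on $\vartheta$. Here $n_\kappa^1$ and $n_\kappa^0$ count the past coins of cell $\kappa$ that showed $1$ and $0$. In particular, the posterior is a product measure, and the opponent can compute it from replays and his own coins.

Now condition on $\cG_k$, on the learner's randomness, and on all observations and actions of episode $k$ before the bet. Given $\cG_k$, their law does not depend on $\vartheta$, so the posterior is unchanged. The learner's bet is now fixed. The variables $Z$, $Z'$ and the audits are independent given $\vartheta$. The opponent's expected score has the following parts.
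\begin{itemize}
\item By \eqref{eq:audit}, the audits contribute $0$ if the learner complies. Otherwise they contribute at least $4^{-r}/4\ge2\gamma$.
\item If he is the bookmaker, the bet contributes $-\frac12b\,(\bar\vartheta_\kappa-\bar\vartheta_{\hat\kappa})$. This is $0$ if she complies, and at least $-\gamma$ otherwise.
\item If he is the bettor, the bet contributes $\frac12\E[(\vartheta_{\hat\kappa}-\bar\vartheta_{\hat\kappa})(\vartheta_\kappa-q)]=\frac12\mathrm{Cov}(\vartheta_{\hat\kappa},\vartheta_\kappa\mid\cG_k)$. This is $\frac12\Var(\vartheta_{\kappa^\circ}\mid\cG_k)$ if she complies, and is nonnegative otherwise.
\end{itemize}
If she does not comply, the total is at least $\gamma$, while every posterior variance is at most $\gamma^2$. In all cases, then, the total is at least $\frac12\Var(\vartheta_{\kappa^\circ}\mid\cG_k)$ when he is the bettor, and at least $0$ when he is the bookmaker. Averaging over the roles and $\kappa^\circ$ gives
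\begin{equation}\label{eq:score}
\E[\text{opponent's score in episode }k]\ge\frac1{4D}\sum_\kappa\E\big[(\vartheta_\kappa-\bar\vartheta_\kappa)^2\big].
\end{equation}

\subsection{Step 4: the posterior variance}

We give the van Trees argument, since the numbers of coins are adaptive. Fix $k$ and a cell $\kappa$, and let $n_\kappa=n_\kappa^0+n_\kappa^1$. By \eqref{eq:lik}, the derivative in $\vartheta_\kappa$ of the log joint density of $(\vartheta,\cG_k)$ is
\[
\Lambda=\frac{\lambda'(\vartheta_\kappa)}{\lambda(\vartheta_\kappa)}+\frac{n^1_\kappa-n_\kappa\vartheta_\kappa}{\vartheta_\kappa(1-\vartheta_\kappa)}.
\]
Since $\lambda$ vanishes at its endpoints, integration by parts gives $\E[(\bar\vartheta_\kappa-\vartheta_\kappa)\Lambda]=1$.

Each coin may be regarded as drawn after its cell. Hence, given $\vartheta$, the numerator $n_\kappa^1-n_\kappa\vartheta_\kappa$ is a sum of martingale differences. It has mean zero and variance $\E[n_\kappa\mid\vartheta]\,\vartheta_\kappa(1-\vartheta_\kappa)$. As $\vartheta_\kappa(1-\vartheta_\kappa)\ge1/5$, we obtain $\E[\Lambda^2]\le10/\gamma^2+5\,\E[n_\kappa]$. By Cauchy--Schwarz,
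\[
\E\big[(\vartheta_\kappa-\bar\vartheta_\kappa)^2\big]\ge\frac1{10/\gamma^2+5\,\E[n_\kappa]}.
\]

Each episode has at most two coins, so $\sum_\kappa n_\kappa\le2(k-1)$. Put $k_0=D/\gamma^2$. By Jensen's inequality, the right side of \eqref{eq:score} is at least $D/(40(k_0+k-1))$. Summing over episodes,
\[
\E[\reg(K)]\ge\frac{\lfloor H/2\rfloor\,D}{80}\,\log\Big(1+\frac K{k_0}\Big).
\]
For $C$ large we have $K\ge k_0^2$, so the right side is $\Omega(Hd\log K)$. This is an average over $\vartheta$, and therefore some fixed $\vartheta$ attains it. \qed

\section{Proofs for Restricted Replays}

\subsection{Proof of Theorem \ref{thm:hard}}

Let $H=2m$, and draw $z$ uniformly from the nonzero strings in $\{0,1\}^m$. At each step $h\le m$, the state consists of a fresh uniform bit $e_h$ and a flag recording whether all entries so far were correct. Seat $1$ observes $e_h$ and seat $2$ observes $0$. By playing $a_h$, seat $1$ \emph{enters} the bit $a_h\oplus e_h$. The actions of seat $2$ have no effect.

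If the entered string is $z$, seat $1$ wins. Otherwise a fair coin picks the winner. Rewards are $1/2$ in the first $m$ steps. In the last $m$ steps the winner observes and earns $1$, and the loser observes and earns $0$. A policy for seat $1$ that enters $z$ with probability $P$ has value $v-(1-P)H/4$.

In seat $2$, the opponent always plays $0$. In seat $1$, he enters $z$ in part (a), and the zero string in part (b).

Consider a reference process in which the learner's attempts always count as wrong. In part (a), the opponent always wins in seat $1$. His bits $e_h$ are uniform, his actions are uniform, and the learner is never shown both. In part (b), he always enters a wrong string. In every case, the learner's view in the reference process is independent of $z$.

The real process can be coupled to the reference process until she first enters $z$. So the probability $P_k$ that her policy $\pi_1^k$ enters $z$ is at most $k/(2^m-1)$. For $K\le2^{m/2-1}$, this gives $P_k\le1/2$ and $\sum_{k\le K}P_k\le1$.

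In part (a), episode $k$ has expected regret $\frac12(1-P_k)H/4\ge H/16$. In part (b), the opponent's shortfall is $H/4$ per episode, and the expected regret of episode $k$ is
\[
p(1-P_k)\frac H4-(1-p)\frac H4\ge(2p-1-P_k)\frac H4 .
\]
Summing over $k$ and fixing a worst-case $z$ proves both parts. \qed

\subsection{Proof of Theorem \ref{thm:spectator}}

\paragraph{Upper bound.} Given $s_h$, the two rewards are independent and sum to $1$, so both are constant. One visit to $(h,s)$ therefore reveals them.

Before episode $k$, let $n_j(h,s)$ count the past visits to $(h,s)$ with the learner in seat $j$. Let $n(h,s,\mathbf a)$ count the past visits to $(h,s,\mathbf a)$ in either seat. Form the empirical initial distribution, transitions and sensors $\widehat\O_{j,h}$, and put $\iota=\log(4dK)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/K$, every entry estimated from $n\ge1$ samples is within $\sqrt{\iota/n}$ of the truth in every episode. Episodes in which this fails add at most $H$ to the expected regret in total.

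Define a surrogate game with the empirical initial distribution and transitions, and with the rewards seen so far. Unvisited entries are filled in arbitrarily. At $(h,s)$, seat $j$ independently observes $o$ with probability
\[
\Big(\widehat\O_{j,h}(o\mid s)-\sqrt{\iota/n_j(h,s)}\Big)_+,
\]
taken as $0$ if $n_j(h,s)=0$. With the remaining probability, it observes a new symbol that names $s$. The learner computes a saddle point of the surrogate game and runs the policy for her seat on her real observations.

Suppose the estimates are accurate. Then each displayed probability is at most the true one. So the true sensor can be simulated from the surrogate sensor, by replacing the symbol $s$ with a draw from the normalized difference of the two. This is a garbling in the sense of \citet{blackwell1953}. Consequently, the opponent's policy corresponds to a legal policy in the surrogate game.

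Couple the real and surrogate episodes, with the learner in seat $j$. While they agree, the opponent's real and simulated observations can be taken to be equal. A disagreement can arise in three ways:
\begin{itemize}
\item in the initial state, with probability at most $\min\{1,S\sqrt{\iota/(k-1)}\}$;
\item in the learner's observation at step $h$, with probability at most $\min\{1,|\cO_j|\sqrt{\iota/n_j(h,s_h)}\}$;
\item in the transition at step $h$, with probability at most $\min\{1,S\sqrt{\iota/n(h,s_h,\mathbf a_h)}\}$.
\end{itemize}
An unvisited state always causes a disagreement, so the rewards agree until the first disagreement. Let $\varepsilon_k$ be the sum of the listed bounds along the real trajectory. The learner's expected reward is at least the surrogate value of her seat minus $H\,\E[\varepsilon_k]$. The two surrogate values sum to $H$ and the seats are equally likely. Hence the regret of episode $k$ is at most $H\,\E[\varepsilon_k]$.

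Every count that appears in $\varepsilon_k$ increases after episode $k$. Also, $\sum_{n=0}^{K-1}\min\{1,n^{-1/2}\}\le3\sqrt K$. Summing over the polynomially many counts gives $\sum_k\varepsilon_k\le\poly(S,A,O,H)\sqrt{K\iota}$, as required.

\paragraph{Lower bound.} Let $H=2$ and $p=1/2$. The initial state is a fair bit. Seat $1$ observes two independent noisy copies of it, one correct with probability $3/4$ and the other with probability $3/4+\epsilon$. Seat $2$ observes nothing. Seat $1$ then guesses the bit, and wins the reward at step $2$ if the guess is correct. There are two such games, according to which copy is better.

In seat $1$ the opponent follows the better copy, which is optimal. The spectator replay of his episodes has the same law in both games. Each of the learner's own episodes in seat $1$ contributes Kullback--Leibler divergence $\cO(\epsilon^2)$. Take $\epsilon=c_1/\sqrt K$ for a small constant $c_1$. By Pinsker's inequality, the laws of her whole view in the two games are within total variation $1/2$.

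Let $f_k$ be the probability that $\pi_1^k$ follows the first copy when the copies disagree. Its shortfall from $v$ is at least $(1-f_k)\epsilon$ in the first game, and at least $f_k\epsilon$ in the second. The total variation bound gives $\E_1[1-f_k]+\E_2[f_k]\ge1/2$. So the expected regrets in the two games sum to at least $\epsilon K/4=\Omega(\sqrt K)$. \qed

\end{document}
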